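# CALIBRATED COUNTERFACTUAL FAIRNESS: THE WORST-CASE PRICE IS 2 FOR SQUARED LOSS AND $e$ FOR CROSS-ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trade-offs between fairness and utility are often implemented by shrinking the differences between predictions. The shrunken scores are generally miscalibrated, and a user who recalibrates them can restore the entire disparity. We determine the worst-case price of preventing this. For any predictor of an outcome in $[0,1]$, we prove that there is a randomized, order-preserving post-processing that is exactly calibrated on the population and has no larger risk. It multiplies the prediction gap between any two inputs, in expectation over the random seed, by at most $2$ under squared loss and at most $e$ under binary cross-entropy. Both constants are optimal. Hence, in every structural causal model, invertible or not, calibrated predictors match the Pareto frontier of relaxed counterfactual fairness once the budget for the expected gap is multiplied by these constants. The same holds for metric individual fairness. We give an explicit construction for squared loss and finitely many scores, and finite-sample guarantees for binary outcomes. We also show that no finite constant works if the gap bound must hold for every seed.

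## 1 INTRODUCTION

A risk score is useful to a physician or a lender when it can be taken at face value. Calibration expresses this requirement: among the people who receive the score $q$, the average outcome should be $q$. Counterfactual fairness (CF) expresses a different requirement. A person's score should not change when an intervention changes their sensitive attribute (Kusner et al., 2017).

Zhou et al. (2024) found the most accurate CF predictor in invertible causal models. Anonymous (2026) extended this to the whole Pareto frontier by allowing each individual to keep a fraction $\epsilon$ of the counterfactual gap $\delta(u)$ of the Bayes predictor:

$$|\Delta_\phi(u)|\le\epsilon|\delta(u)|.$$

Under squared loss, their optimum interpolates linearly between the CF predictor and the Bayes predictor. A similar interpolation is optimal for relaxed demographic parity (Chzhen & Schreuder, 2022).

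The two endpoints of this path are calibrated, but the points between them are not. This affects the fairness guarantee itself. Suppose the outcome equals the sensitive attribute and the two groups have equal size. At $\epsilon=0.1$, the optimal scores are $0.45$ and $0.55$. A user who recalibrates them obtains $0$ and $1$, and the original disparity returns. A calibrated score is left unchanged by recalibration. We therefore ask how much of the frontier calibrated predictors can reach.

Several lines of work come close to this question. Isotonic regression (Zadrozny & Elkan, 2002) and its online counterparts (Foster & Hart, 2023; Chen et al., 2026; Hu et al., 2026) obtain calibration without sacrificing accuracy, but they do not bound how far apart two nearby scores are moved. Lipschitz isotonic regression (Kakade et al., 2011) bounds this movement, but its output need not be calibrated. Błasiok et al. (2023) relate smooth calibration error to the gain from Lipschitz post-processing. Their result does not produce a calibrated predictor with a bounded Lipschitz constant. In the fairness literature, Kleinberg et al. (2017) and Pleiss et al. (2017) study conflicts between calibration within groups and error-rate parity, and Small et al. (2023) seek equalized odds through Lipschitz post-processing. To our knowledge, no earlier result gives exact calibration, no loss in accuracy and a distribution-independent bound on all pairwise gaps together.

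We show that the three are compatible when gaps are averaged over the predictor's random seed. This paper makes the following contributions:

- We prove a recalibration theorem for scalar scores and a class of proper losses. Expected gaps grow by at most a geometric constant of the loss, whatever the data distribution.
- We show that this constant is $2$ for squared loss and $e$ for cross-entropy. This bounds the calibrated frontier in every causal model, and neither constant can be improved even in invertible models.
- We give an explicit squared-loss construction for finitely many scores, and a sample-based version for binary outcomes whose gap guarantee holds for every sample.
- We show that the theorem fails for deterministic predictors, for calibration within the sensitive groups, and for gap bounds imposed on every seed.

## 2 SETUP

We use the notation of Anonymous (2026). A structural causal model has a latent variable $U$, a sensitive attribute $A\in\{0,1\}$ with $\pi=\mathbb P(A=1)\in(0,1)$, covariates $X=x_A(U)$, and an outcome $Y\in[0,1]$. Fix a version of the Bayes predictor $\mu(x,a)=\mathbb E[Y\mid X=x,A=a]$, and write

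$$\mu_a(u)=\mu(x_a(u),a),\qquad \delta(u)=\mu_1(u)-\mu_0(u).$$

We call the model *invertible* if $A$ and $U$ are independent and each map $u\mapsto x_a(u)$ is invertible. We assume this only where stated.

**Randomized predictors and calibration.** A randomized predictor is a measurable map $\psi(x,a,\omega)\in[0,1]$. The seed $\omega$ is independent of all other variables and is held fixed under interventions. The counterfactual gap is

$$\Delta_\psi(u,\omega)=\psi(x_1(u),1,\omega)-\psi(x_0(u),0,\omega).$$

The score $Q=\psi(X,A,\omega)$ is *calibrated* if $\mathbb E[Y\mid Q]=Q$ almost surely.

**Losses.** For a convex function $\Phi$, let

$$\ell(q,y)=\Phi(y)-\Phi(q)-\Phi'(q)(y-q).$$

At $q\in\{0,1\}$ the loss is defined by its limit in $q$, which may be infinite. Squared loss corresponds to $\Phi(q)=q^2$. Binary cross-entropy corresponds to $\Phi(q)=q\log q+(1-q)\log(1-q)$. Both satisfy the following condition with $c=1/2$.

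**Assumption 1.** *The function $\Phi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\Phi''>0$. For some $c\in(0,1)$, $\Phi''$ is nonincreasing on $(0,c]$ and nondecreasing on $[c,1)$.*

For $0\le l<r\le1$, let $s(l,r)\in(l,r)$ be the point where $\Phi'$ equals $(\Phi(r)-\Phi(l))/(r-l)$. Define

$$\kappa(\Phi)=\sup_{0\le l<r\le1}\frac{r-l}{\min\{s(l,r)-l,\ r-s(l,r)\}}\ \ge\ 2. \tag{1}$$

This constant measures how far from the middle of a chord the parallel tangent can lie.

**The two frontiers.** For $\epsilon\ge0$, a predictor is *$\epsilon$-fair* if

$$\mathbb E_\omega|\Delta_\psi(u,\omega)|\le\epsilon|\delta(u)|\quad\text{for almost every }u.$$

The constraint applies to each individual separately, since only the seed is averaged. For deterministic predictors it is the constraint of Anonymous (2026).

Let $F(\epsilon)$ be the infimum of the excess risk over deterministic $\epsilon$-fair predictors. Let $F_{\rm cal}(\epsilon)$ be the infimum over calibrated, randomized $\epsilon$-fair predictors. For squared loss and cross-entropy, averaging over the seed and applying Jensen's inequality gives $F\le F_{\rm cal}$.

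**Stable post-processing.** A measurable map $g(s,\omega)\in[0,1]$, defined for $s\in[0,1]$, is *$K$-stable* if it is nondecreasing in $s$ for every $\omega$ and

$$\mathbb E_\omega|g(s,\omega)-g(s',\omega)|\le K|s-s'|\quad\text{for all }s,s'.$$

## 3 CALIBRATED COUNTERFACTUAL FAIRNESS PREDICTORS

Our main result concerns an arbitrary score $S$. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\Phi$ satisfy Assumption 1, with $\kappa=\kappa(\Phi)<\infty$. For every joint distribution of $(S,Y)$ on $[0,1]^2$, there is a $\kappa$-stable map $g$ such that $Q=g(S,\omega)$ satisfies*

$$\mathbb E[Y\mid Q]=Q,\qquad \mathbb E\,\ell(Q,Y)\le\mathbb E\,\ell(S,Y).$$

The regression function $\mathbb E[Y\mid S=s]$ need not be continuous or monotone.

The proof begins with a duality argument, as in the minimax approach to calibrated forecasting (Foster & Vohra, 1998; Foster & Hart, 2021). This reduces the problem to answering one calibration test at a time. The natural answer to a test is a nondecreasing function of $s$, but it may jump. The main step replaces the jumps by gradual transfers of probability mass, at speed at most $\kappa$, while keeping the risk bound.

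**Corollary 3.2.** *Under the conditions of Theorem 3.1, for every deterministic predictor $\phi$ there is a calibrated predictor $\psi$ with no larger risk such that, for all inputs $z=(x,a)$ and $z'=(x',a')$,*

$$\mathbb E_\omega|\psi(z,\omega)-\psi(z',\omega)|\le\kappa|\phi(z)-\phi(z')|. \tag{2}$$

*In particular, $F_{\rm cal}(\kappa\epsilon)\le F(\epsilon)$ for every structural causal model and every $\epsilon\ge0$.*

This follows by taking $S=\phi(X,A)$ and $\psi=g(\phi,\omega)$.

Because (2) holds for all pairs, one recalibration preserves several fairness guarantees at once, each up to the factor $\kappa$. These include the total effect $\mathbb E|\Delta|$ and metric individual fairness (Dwork et al., 2012), with score distributions compared in 1-Wasserstein distance. They also include demographic parity relaxed in that distance (Wang et al., 2026). If a discrete feature is unaffected by interventions on $A$, applying the corollary within each of its levels gives the same counterfactual guarantee with calibration in every level.

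### 3.1 REGRESSION TASK: SQUARED LOSS

**Theorem 3.3.** *Under squared loss, $\kappa=2$. In every structural causal model,*

$$F(\epsilon)\le F_{\rm cal}(\epsilon)\le F(\epsilon/2)\quad\text{for all }\epsilon\ge0.$$

*For every $0<K<2$, there are an invertible model and an $\epsilon>0$ with $F_{\rm cal}(K\epsilon)>F(\epsilon)$.*

For invertible models and $\epsilon\in[0,1]$, Anonymous (2026, Theorem 3.2) shows that $F(\epsilon)=\pi(1-\pi)(1-\epsilon)^2\mathbb E[\delta(U)^2]$. If calibration is required given the latent state, the square disappears.

**Proposition 3.4.** *Consider an invertible model and $\epsilon\in[0,1]$. Among $\epsilon$-fair predictors with $\mathbb E[Y\mid Q,U]=Q$, the minimum excess squared risk is*

$$\pi(1-\pi)(1-\epsilon)\,\mathbb E[\delta(U)^2].$$

*When $1/\epsilon$ is an integer, it is attained by a predictor with $\Delta_\psi(u,\omega)=\epsilon\delta(u)$ for every seed.*

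The factor $2$ also extends to vector outcomes, with no dependence on dimension, if we bound the gap between mean predictions. For multiclass probabilities, the mean prediction is the distribution of a label sampled from the score.

**Proposition 3.5.** *Let $Y\in\mathbb R^d$ be square-integrable, and let $S\in\mathbb R^d$ take finitely many values. There is a calibrated randomized post-processing $Q$ of $S$ with $\mathbb E\|Y-Q\|_2^2\le\mathbb E\|Y-S\|_2^2$ and*

$$\big\|\mathbb E[Q\mid S=s]-\mathbb E[Q\mid S=s']\big\|_2\le2\|s-s'\|_2$$

*for all $s,s'$ in the support of $S$.*

### 3.2 CLASSIFICATION TASK: CROSS-ENTROPY LOSS

**Theorem 3.6.** *Under cross-entropy, $\kappa=e$. In every structural causal model with a binary outcome,*

$$F(\epsilon)\le F_{\rm cal}(\epsilon)\le F(\epsilon/e)\quad\text{for all }\epsilon\ge0.$$

*For every $0<K<e$, there are an invertible model and an $\epsilon>0$ with $F_{\rm cal}(K\epsilon)>F(\epsilon)$.*

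The lower bound comes from rare outcomes, and its proof uses only the condition $\mathbb EQ=\mathbb EY$. Thus, in the worst case, exact calibration costs no more than predicting the correct overall rate.

The lower bounds in Theorems 3.3 and 3.6 apply to all calibrated predictors, including those not obtained by post-processing.

## 4 EXPLICIT CONSTRUCTION

Theorem 3.1 is an existence result. For squared loss there is also a direct algorithm. Suppose $S$ takes the values $s_1<\dots<s_m$ with probabilities $p_i>0$, and let $y_i=\mathbb E[Y\mid S=s_i]$. First solve the Lipschitz isotonic regression

$$\min_f\ \sum_ip_i(y_i-f_i)^2\quad\text{subject to}\quad0\le f_{i+1}-f_i\le2(s_{i+1}-s_i). \tag{3}$$

Starting from its solution $f$, repeat the following steps.

1. Let $h$ be the $p$-weighted least-squares fit to $y$ among nondecreasing vectors that are constant on the level sets of $f$. If $h=f$, return $h$.
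2. Let $t$ be the minimum of $(f_{i+1}-f_i)/(h_{i+1}-h_i)$ over the indices with $h_{i+1}>h_i$.
3. With probability $t$, return $h$. Otherwise replace $f$ by $(f-th)/(1-t)$.

The returned vector gives the new scores at $s_1,\dots,s_m$. Extend it linearly between these points and by constants outside them.

**Proposition 4.1.** *The procedure stops within $m$ rounds. It defines a $2$-stable map whose squared risk is at most that of $S$. Every vector it can return is itself a calibrated predictor.*

The last property means that this predictor remains calibrated when its seed is published. The decomposition is related to the description of majorized monotone functions as mixtures of interval poolings by Kleiner et al. (2021). Here $y$ need not be monotone.

## 5 LIMITED CAUSAL KNOWLEDGE AND ESTIMATED PREDICTORS

Recalibration uses no counterfactual generator. If the initial predictor $\hat\phi$ was built from a misspecified causal model, (2) still applies to the true counterfactual pairs. The only new object to estimate is the distribution of $(S,Y)$, where $S=\hat\phi(X,A)$.

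Let $Y\in\{0,1\}$, and suppose $\hat\phi$ takes values in $[\rho,1-\rho]$. We allow $\rho=0$ for squared loss and require $\rho>0$ for cross-entropy.

Place $m+1$ equally spaced points on this interval, including its endpoints. Round $S$ to a grid point $\tilde S$ by adding a uniform fraction of the spacing and rounding down. From $n$ independent observations of $(\tilde S,Y)$, form the empirical distribution $\hat P$ after adding one artificial observation to each of the $2(m+1)$ cells. Apply Theorem 3.1 to $\hat P$ to obtain $\hat g$, and predict $Q=\hat g(\tilde S,\omega)$. The rounding variable is part of the seed.

**Proposition 5.1** (recalibration from samples)**.** *For every sample, this predictor satisfies (2) relative to $\hat\phi$. If $m=\lceil n^{1/5}\rceil$, then, in expectation over the sample:*

- *its calibration error $\mathbb E|\mathbb E[Y\mid Q]-Q|$ is $O(n^{-2/5})$;*
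- *its risk exceeds that of $\hat\phi$ by at most $O(n^{-2/5})$ under squared loss, or $O_\rho(n^{-2/5}\log n)$ under cross-entropy.*

Sampling error therefore affects calibration and risk, but not the factor in the fairness guarantee.

## 6 LIMITS OF THE GUARANTEE

Three natural strengthenings of the main result are false.

**Deterministic predictors.** Let $X=U$ be constant and $Y=A$. A deterministic calibrated predictor is either the constant $\pi$ or the Bayes predictor. Without randomization, no budget $\epsilon<1$ improves on exact CF.

**Calibration within the sensitive groups.** Suppose $A$ and $U$ are independent. If $\mathbb E[Y\mid Q,A]=Q$, comparing the two group means gives $\mathbb E\Delta_\psi=\mathbb E\delta(U)$. When $\delta\ge0$ and $\mathbb E\delta(U)>0$, this excludes every $\epsilon<1$. This is a form of the familiar obstruction from unequal base rates (Kleinberg et al., 2017).

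**Gap bounds for every seed.** Proposition 3.4 sometimes controls the gap without averaging over the seed. No general recalibration theorem can do so.

**Proposition 6.1.** *For every $K\ge1$, there are a finitely supported score $S$ and a binary outcome $Y$ with the following property. If $g(\cdot,\omega)$ is $K$-Lipschitz for almost every $\omega$ and $g(S,\omega)$ is calibrated, then $g(S,\omega)$ has strictly larger risk than $S$, under both squared loss and cross-entropy.*

## 7 DISCUSSION

A constraint on score differences can be met by compressing the scale of a score while keeping all the information it carries. Requiring calibration removes this option. Our results bound the resulting cost without any assumption on the causal mechanism: multiplying the budget for expected gaps by $2$, or by $e$, always recovers the accuracy of the uncalibrated frontier.

These factors are sharp in the worst case, and a particular model may have a smaller price. We have not characterized $F_{\rm cal}$ model by model, nor given a closed-form recalibration for cross-entropy. For vector scores, it remains open whether the expected distance between predictions, rather than the distance between their means, admits a dimension-free bound.

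## A PROOFS

### A.1 Proof of Theorem 3.1

Let $\mathcal K$ be the set of families $\nu=(\nu_s)_{s\in[0,1]}$ of probability measures on $[0,1]$ that are stochastically nondecreasing in $s$ and whose means are $\kappa$-Lipschitz in $s$. This set is convex.

The 1-Wasserstein distance $W_1$ between stochastically ordered measures is the difference of their means. Each member of $\mathcal K$ is therefore $\kappa$-Lipschitz in $W_1$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under uniform $W_1$ convergence.

For $\nu\in\mathcal K$ and $\omega$ uniform on $(0,1)$, the quantile map $g(s,\omega)=\inf\{q:\nu_s([0,q])\ge\omega\}$ is $\kappa$-stable, and $g(s,\omega)$ has law $\nu_s$. It thus suffices to find a suitable member of $\mathcal K$.

**Lemma 1** (one calibration test)**.** *For every continuous $k:[0,1]\to\mathbb R$, there is $\nu\in\mathcal K$ such that*

$$\int\{\ell(q,y)-(y-q)k(q)\}\,\nu_s(dq)\le\ell(s,y)\quad\text{for all }s,y\in[0,1]. \tag{4}$$

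*Proof.* Write $[x]$ for the point of $[0,1]$ nearest to $x$, and $D_q$ for the point mass at $q$.

**Step 1: an answer that may jump.** Define

$$\Lambda(q,y)=\Phi(y)-\ell(q,y)+(y-q)k(q),\qquad h=\Phi'+k.$$

Whenever $\Phi'(q)$ is finite, $\Lambda(q,y)=\Phi(q)+(y-q)h(q)$. For $s\in(0,1)$, put

$$G(s)=\inf\{q\in(0,1):h(q)\ge\Phi'(s)\},\qquad L_s(y)=\Phi(G(s))+(y-G(s))\Phi'(s),$$

where $\inf\emptyset=1$. The function $G$ is nondecreasing, and

$$L_s(y)\le\Lambda(G(s),y)\quad\text{for all }y\in[0,1]. \tag{5}$$

To check (5), consider three cases. If $G(s)\in(0,1)$, continuity gives $h(G(s))=\Phi'(s)$. If $G(s)=0$, then $\Phi'(0+)$ is finite and $h(0)\ge\Phi'(s)$. If $G(s)=1$, then $\Phi'(1-)$ is finite and $h(1)\le\Phi'(s)$. Each case gives (5).

Let $w(s)=(\kappa s-G(s))/(\kappa-1)$. We claim that

$$L_s\ge\Phi\quad\text{on the closed segment between }s\text{ and }[w(s)]. \tag{6}$$

The strictly concave function $L_s-\Phi$ is maximal at $s$ and vanishes at $G(s)$. If $G(s)=s$, the claim is immediate.

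Suppose $G(s)>s$, so that $w(s)<s$. If $L_s(0)\ge\Phi(0)$, the claim follows from concavity. Otherwise $L_s-\Phi$ has a zero $l\in(0,s)$. The chord from $l$ to $G(s)$ has slope $\Phi'(s)$, so (1) gives $G(s)-l\le\kappa(s-l)$. This says that $l\le w(s)$, which proves (6). The case $G(s)<s$ is symmetric.

**Step 2: admissible paths.** We first work on $[0,c]$. Fix $n$, let $\eta=c/n$, and for $1\le j\le n$ write

$$s_j=j\eta,\qquad q_j=G(s_j),\qquad w_j=w(s_j),\qquad L_j=L_{s_j}.$$

Let $\sigma$ be the piecewise linear interpolation of $\Phi'$ at these points. It is strictly increasing on $[\eta,c]$, and it is concave by Assumption 1. Put

$$B=\max_{[\eta,c]}|\sigma|,\qquad \gamma=4\eta B+\max_{|x-x'|\le2\eta}|\Phi(x)-\Phi(x')|.$$

We have $B=\max\{|\Phi'(\eta)|,|\Phi'(c)|\}$ and $\Phi(\eta)-\Phi(0)\le\eta\Phi'(\eta)\le\Phi(2\eta)-\Phi(\eta)$. Hence $\gamma\to0$ as $n\to\infty$.

An *admissible path up to $s_j$* consists of probability measures $\nu_t$ on $\{q_1,\dots,q_j\}$ and affine functions $M_t$, for $t\in[\eta,s_j]$, with the four properties below. Here $m(t)$ is the mean of $\nu_t$, and $v(t)=(\kappa t-m(t))/(\kappa-1)$.

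- **(a)** The measures $\nu_t$ are stochastically nondecreasing, and $v$ is nondecreasing.
- **(b)** The slope of $M_t$ is $\sigma(t)$, and $M_t(y)\le\int\Lambda(q,y)\nu_t(dq)$ for all $y\in[0,1]$.
- **(c)** There is $z$ with $[v(t)]\le z\le1$ and $M_t(z)\ge\Phi(z)-\gamma$.
- **(d)** $\nu_{s_j}=D_{q_j}$ and $M_{s_j}=L_j$.

Property (a) makes $m$ nondecreasing and $\kappa$-Lipschitz, so $v$ is continuous.

We construct admissible paths by induction on $j$. The case $j=1$ follows from (5) and (6). Suppose a path up to $s_{j-1}$ is given. The following three cases are exhaustive. We repeatedly use $\kappa/(\kappa-1)\le2$.

*Case 1: $w_j\ge w_{j-1}$.* Extend the path by linear interpolation from $(D_{q_{j-1}},L_{j-1})$ to $(D_{q_j},L_j)$. Properties (a), (b) and (d) hold.

Since $q_j\ge q_{j-1}$, we have $w_j-w_{j-1}\le2\eta$. On the new interval, $z=[v(t)]$ is therefore within $2\eta$ of both $[w_{j-1}]$ and $[w_j]$. By (6), both $L_{j-1}(z)$ and $L_j(z)$ are at least $\Phi(z)-\gamma$. This gives (c).

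*Case 2: $w_j\le2\eta$.* Discard the old path. For all $t\in[\eta,s_j]$, set

$$\nu_t=D_{q_j},\qquad M_t(y)=L_j(0)+\sigma(t)y.$$

Then $M_t\le L_j$ on $[0,1]$, so (a), (b) and (d) hold. For (c), take $z=[w_j]$. It satisfies $[v(t)]\le z\le2\eta$, and (6) gives

$$M_t(z)=L_j(z)-\{\sigma(s_j)-\sigma(t)\}z\ge\Phi(z)-4\eta B.$$

*Case 3: $2\eta<w_j<w_{j-1}$.* We slow down the old path and transfer mass from it to $q_j$, so that the mean moves at speed exactly $\kappa$.

Since $v(\eta)\le2\eta<w_j<v(s_{j-1})$, there is a last time $t_0<s_{j-1}$ with $v(t_0)=w_j$. For $t<s_j$, define

$$a(t)=\sigma(s_j)-\sigma(t),\qquad \lambda(t)=\frac{\kappa(s_j-t)}{a(t)}.$$

By concavity of $\sigma$, the function $\lambda$ is nondecreasing. It is constant on $[s_{j-1},s_j)$. For $t\in[t_0,s_{j-1}]$, define

$$b(t)=q_j-m(t)=\kappa(s_j-t)+(\kappa-1)\{v(t)-w_j\}.$$

The function $v-w_j$ is nondecreasing, zero at $t_0$, and positive afterwards. The function $a$ is positive and strictly decreasing. Hence $b/a$ is continuous and strictly increasing. It is at least $\lambda$, with equality at $t_0$.

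Consequently, for each $s\in[t_0,s_j)$ there is a unique

$$\theta(s)\in[t_0,\min\{s,s_{j-1}\}]\quad\text{with}\quad\frac{b(\theta(s))}{a(\theta(s))}=\lambda(s).$$

The function $\theta$ is nondecreasing. Let $\beta(s)=a(s)/a(\theta(s))\in(0,1]$. Then $\theta(t_0)=t_0$, $\beta(t_0)=1$, and

$$\beta(s)\,a(\theta(s))=a(s),\qquad\beta(s)\,b(\theta(s))=\kappa(s_j-s). \tag{7}$$

Keep the old path before $t_0$, use $(D_{q_j},L_j)$ at $s_j$, and for $s\in[t_0,s_j)$ set

$$\tilde\nu_s=\beta(s)\nu_{\theta(s)}+\{1-\beta(s)\}D_{q_j},\qquad \tilde M_s=\beta(s)M_{\theta(s)}+\{1-\beta(s)\}L_j.$$

By (7), the slope of $\tilde M_s$ is $\sigma(s)$ and the mean of $\tilde\nu_s$ is $q_j-\kappa(s_j-s)$. Thus (b) and (d) hold, and the new function $\tilde v$ equals $w_j$ on $[t_0,s_j]$.

For (a), it suffices to show that $\beta$ is nonincreasing, because $\theta$ is nondecreasing and $q_j$ is the largest support point. Take $s<s'$ in $[t_0,s_j)$, with corresponding values $\theta\le\theta'$ and $\beta,\beta'$. If $\lambda(s)=\lambda(s')$, then $\theta=\theta'$ and $\beta'<\beta$. Otherwise, put

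$$p=\frac{\sigma(s')-\sigma(s)}{s'-s},\qquad N=p(s_j-s)-a(s)=p(s_j-s')-a(s').$$

Concavity gives $N\ge0$. If $N=0$, then $\lambda(s)=\lambda(s')=\kappa/p$, so in fact $N>0$. Let $J(t)=p\,b(t)/\kappa-a(t)$. By (7),

$$\beta J(\theta)=N=\beta'J(\theta').$$

Since $m$ is $\kappa$-Lipschitz,

$$J(\theta')-J(\theta)\ge\sigma(\theta')-\sigma(\theta)-p(\theta'-\theta)\ge0.$$

The last inequality follows from concavity of $\sigma$, because $\theta\le s$ and $\theta'\le s'$. Therefore $\beta'\le\beta$, and (a) holds.

For (c), write $\theta=\theta(s)$, and let $\tau\in[\eta,s_j]$ solve $\Phi'(\tau)=\sigma(\theta)$. Take $z=\max\{\tau,[w_j]\}$.

The concave function $M_\theta-\Phi$ is maximal at $\tau$. By the induction hypothesis, it is at least $-\gamma$ at some $z_0\ge[v(\theta)]\ge[w_j]$. Either $z=\tau$ or $\tau<z\le z_0$, so $M_\theta(z)\ge\Phi(z)-\gamma$.

The point $z$ also lies between $[w_j]$ and $s_j$, so $L_j(z)\ge\Phi(z)$ by (6). Hence $\tilde M_s(z)\ge\Phi(z)-\gamma$, and $z\ge[\tilde v(s)]$. This proves (c) and completes the induction.

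**Step 3: passage to the limit.** Take an admissible path up to $s_n=c$, and set $\nu_t=\nu_\eta$ for $t<\eta$. For $t\ge\eta$, let $\tau_t$ solve $\Phi'(\tau_t)=\sigma(t)$, so that $|\tau_t-t|\le\eta$.

By (c), the line $M_t+\gamma$ lies on or above the tangent to $\Phi$ at $\tau_t$. Property (b) then gives

$$\int\{\ell(q,y)-(y-q)k(q)\}\,\nu_t(dq)\le\ell(\tau_t,y)+\gamma.$$

Let $n\to\infty$ along a subsequence for which the families converge uniformly in $W_1$. The integrand is bounded below and lower semicontinuous in $q$. The limit family therefore satisfies (4) for $s\in(0,c]$, and also for $s=0$ on letting $s\downarrow0$. It is stochastically nondecreasing, has $\kappa$-Lipschitz means, and ends at $\nu_c=D_{G(c)}$.

The construction used only the monotonicity of $G$, properties (5) and (6), and the monotonicity of $\Phi''$ on $(0,c]$. After reflecting all variables by $x\mapsto1-x$, it applies to $[c,1]$ with the same $G$. This gives a family on $[c,1]$ that starts at $D_{G(c)}$. The two families join to form the required member of $\mathcal K$. □

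We now prove the theorem. Let $R_0=\mathbb E\ell(S,Y)$. If $R_0=\infty$, the constant $\mathbb EY$ suffices, so assume $R_0<\infty$. For $\nu\in\mathcal K$ and continuous $k$, define

$$R(\nu)=\mathbb E\int\ell(q,Y)\,\nu_S(dq),\qquad c_k(\nu)=\mathbb E\int(Y-q)k(q)\,\nu_S(dq).$$

Both functionals are affine. Each $c_k$ is continuous. The functional $R$ is nonnegative, and it is lower semicontinuous by Fatou's lemma.

Fix continuous functions $k_1,\dots,k_d$. The set

$$C=\{(c_{k_1}(\nu),\dots,c_{k_d}(\nu),t):\nu\in\mathcal K,\ R(\nu)\le t<\infty\}$$

is nonempty and convex, and it is closed because $\mathcal K$ is compact. Suppose $(0,R_0)\notin C$. Strict separation gives $\alpha\in\mathbb R^d$, $\alpha_0\in\mathbb R$ and $\zeta>0$ such that

$$\alpha_0(t-R_0)-\alpha\cdot x\ge\zeta\quad\text{for all }(x,t)\in C.$$

Since $t$ is unbounded above, $\alpha_0\ge0$. Since $t\ge0$, we may increase $\alpha_0$ slightly and halve $\zeta$, so we may assume $\alpha_0>0$.

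The test $k=\sum_i\alpha_ik_i/\alpha_0$ then satisfies $R(\nu)-c_k(\nu)>R_0$ for every $\nu\in\mathcal K$. This contradicts Lemma 1, averaged over $(S,Y)$.

Thus the closed sets $\{\nu\in\mathcal K:R(\nu)\le R_0,\ c_k(\nu)=0\}$ have the finite intersection property. By compactness, some $\nu$ belongs to all of them. Its score $Q$ has risk at most $R_0$ and satisfies $\mathbb E[(Y-Q)k(Q)]=0$ for every continuous $k$. Hence $\mathbb E[Y\mid Q]=Q$. □

### A.2 Proofs of Theorem 3.3 and Proposition 3.4

We begin with the proposition. Condition on $U=u$ throughout. Calibration gives $\mathbb EQ=\mathbb E\mu_A(u)$ and

$$\operatorname{Var}(Q)=\operatorname{Cov}(Q,Y)=\operatorname{Cov}(Q,\mu_A(u))=\pi(1-\pi)\,\delta(u)\,\mathbb E_\omega\Delta_\psi(u,\omega).$$

The conditional excess risk is therefore

$$\operatorname{Var}(\mu_A(u))-\operatorname{Var}(Q)=\pi(1-\pi)\,\delta(u)\{\delta(u)-\mathbb E_\omega\Delta_\psi(u,\omega)\}.$$

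This is at least $\pi(1-\pi)(1-\epsilon)\delta(u)^2$, with equality when the mean gap is $\epsilon\delta(u)$.

To attain the bound, predict $\mu_A(U)$ with probability $\epsilon$ and $(1-\pi)\mu_0(U)+\pi\mu_1(U)$ otherwise. Both predictors are calibrated given $U$, so their mixture is too. This use of random withholding follows Pleiss et al. (2017).

If $\epsilon=1/n$, let the seed consist of independent Bernoulli$(\pi)$ variables $A_2,\dots,A_n$, and predict

$$Q=\frac1n\Big\{\mu_A(U)+\sum_{i=2}^n\mu_{A_i}(U)\Big\}.$$

Exchangeability gives $\mathbb E[\mu_A(U)\mid Q,U]=Q$. The gap is $\delta(U)/n$ for every seed. This proves the proposition.

For the theorem, $\Phi(q)=q^2$ gives $s(l,r)=(l+r)/2$, so $\kappa=2$. Corollary 3.2 gives the upper bound on $F_{\rm cal}$.

For sharpness, let $X=U$ be constant and $Y=A$, so that $\delta=1$. The predictor $\pi+\epsilon(A-\pi)$ shows that $F(\epsilon)\le\pi(1-\pi)(1-\epsilon)^2$. For $K\epsilon\le1$, Proposition 3.4 gives $F_{\rm cal}(K\epsilon)=\pi(1-\pi)(1-K\epsilon)$. The latter is strictly larger when $0<\epsilon<2-K$. □

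### A.3 Proof of Proposition 3.5

Let $S$ take the distinct values $s_i$ with probabilities $p_i>0$. Put $y_i=\mathbb E[Y\mid S=s_i]$ and $\langle f,f'\rangle=\sum_ip_i\,f_i\cdot f'_i$.

If a calibrated post-processing $Q$ has conditional means $f_i$, then $\mathbb E\|Q\|_2^2=\mathbb E[Y\cdot Q]=\langle y,f\rangle$. Expanding squares gives

$$\mathbb E\|Y-S\|_2^2-\mathbb E\|Y-Q\|_2^2=\langle f-s,f-s\rangle+\langle y-f,f-2s\rangle. \tag{8}$$

The right side is nonnegative whenever $f$ is the projection of $y$ onto a closed convex set containing $2s$.

Let $f$ be the projection onto the set where $\|f_i-f_j\|_2^2\le4\|s_i-s_j\|_2^2$ for all $i\ne j$. Constant vectors are strictly feasible. The Karush–Kuhn–Tucker conditions therefore give symmetric multipliers $\lambda_{ij}\ge0$ such that

$$y=(I+\mathcal L)f,\qquad(\mathcal Lf)_i=\frac1{p_i}\sum_{j\ne i}\lambda_{ij}(f_i-f_j).$$

Thus $f$ is a Laplacian smoothing of $y$, of the kind used by Petersen et al. (2021). The matrices $P_t=\exp(-t\mathcal L)$ form a Markov semigroup that is reversible with respect to $p$.

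Draw an independent exponential variable $T$ of mean one. When $S=s_i$, draw $Z$ from $P_{T/2}(i,\cdot)$ and report $Q=(P_{T/2}y)_Z$. By reversibility, $Q=\mathbb E[Y\mid T,Z]$, so $Q$ is calibrated. Its vector of conditional means is

$$\int_0^\infty e^{-t}P_ty\,dt=(I+\mathcal L)^{-1}y=f.$$

The constraints on $f$ give the gap bound, and (8) gives the risk bound. □

### A.4 Proof of Theorem 3.6

Fix $0\le l<r\le1$. Let $T$ be uniform on $(0,1)$, and put $V=l+(r-l)T$ and $s_0=l+(r-l)/e$. Then

$$\Phi'(s(l,r))=\mathbb E\log V-\mathbb E\log(1-V).$$

The function $x\mapsto\log(l+(r-l)e^x)$ is convex, and $\mathbb E\log T=-1$. Jensen's inequality gives $\mathbb E\log V\ge\log s_0$. It also gives

$$\mathbb E\log(1-V)\le\log(1-\mathbb EV)\le\log(1-s_0).$$

Hence $s(l,r)\ge s_0$. Since $\Phi(q)=\Phi(1-q)$, we likewise have $r-s(l,r)\ge(r-l)/e$. Thus $\kappa\le e$, and Corollary 3.2 gives the upper bound on $F_{\rm cal}$.

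For sharpness, let $X=U$ be constant, $Y=A$ and $\pi=\epsilon^2$. The predictor $\epsilon A$ shows that $F(\epsilon)\le\pi\log(1/\epsilon)$.

Let $Q$ be calibrated and $K\epsilon$-fair, and put $m_a=\mathbb E[Q\mid A=a]$. From $\mathbb EQ=\pi$ we obtain

$$(1-\pi)m_0=\pi(1-m_1),\qquad m_1=\pi+(1-\pi)(m_1-m_0)\le\epsilon(K+\epsilon).$$

By Jensen's inequality and $-\log(1-q)\ge q$, the risk of $Q$ is at least

$$-\pi\log m_1+(1-\pi)m_0=\pi(1-m_1-\log m_1).$$

This expression decreases in $m_1$, and the Bayes risk is zero. Therefore

$$F_{\rm cal}(K\epsilon)-F(\epsilon)\ge\pi\{1-\log(K+\epsilon)-\epsilon(K+\epsilon)\}.$$

If $K<e$, the right side is positive for small $\epsilon$. By Corollary 3.2, this also shows that $\kappa\ge e$. □

### A.5 Proof of Proposition 4.1

Write $J_i(f)=\sum_{j>i}p_j(y_j-f_j)$, and call $i$ a *jump* of $f$ if $f_{i+1}>f_i$. Call a nondecreasing vector $f$ *underconfident* if $J_0(f)=0$ and $J_i(f)\ge0$ at each of its jumps.

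The solution of (3) is underconfident. Indeed, it remains feasible if we add a constant or slightly lower all coordinates after a jump, and neither change can reduce the objective.

Let $f$ be underconfident, and let $h$ be the fit in step 1. Each level of $h$ can be moved slightly in either direction, so it equals the mean of $y$ on that level set. Thus $h$ is calibrated and $J_0(h)=0$. At a jump $i$ of $f$, we may also raise all coordinates of $h$ after $i$. Hence $J_i(h)\le0$ at every such jump.

Suppose $f\ne h$. The vector $f-h$ has mean zero and is nonconstant, so $f$ has a jump $i$. At that jump,

$$\sum_{j>i}p_j(f_j-h_j)=J_i(h)-J_i(f)\le0.$$

A nonconstant, nondecreasing vector of mean zero has strictly positive proper tail sums. So $f-h$ is not nondecreasing, which gives $t<1$. Every jump of $h$ is a jump of $f$, so $t>0$.

The vector $f'=(f-th)/(1-t)$ is nondecreasing, and its jumps form a strict subset of those of $f$. It is underconfident because

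$$J_i(f')=\frac{J_i(f)-tJ_i(h)}{1-t}.$$

There are at most $m-1$ jumps initially, so the procedure stops within $m$ rounds.

Since $f=th+(1-t)f'$ in every round, the mean of the returned vector is the solution of (3). Every returned vector is nondecreasing, so the constraints in (3) give $2$-stability. The feasible set of (3) contains $2s$, so (8) gives the risk bound. □

### A.6 Proof of Proposition 5.1

The rounding is nondecreasing and unbiased, so it is $1$-stable on $[\rho,1-\rho]$. Its composition with $\hat g$ is $\kappa$-stable, which gives (2).

Let $P$ be the true law of $(\tilde S,Y)$, let $N=2(m+1)$, and let $D=\|P-\hat P\|_1$. The Cauchy–Schwarz inequality bounds the expected error of the empirical distribution by $\sqrt{N/n}$. The artificial observations add at most $2N/n$. Thus

$$\mathbb ED\le\sqrt{N/n}+2N/n.$$

Under $\hat P$, the expectation of $(Y-Q)k(Q)$ is zero for every measurable $k$ with $|k|\le1$. Under $P$ it is therefore at most $D$. Taking the supremum over $k$ bounds the calibration error by $D$.

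Under squared loss, replacing $\hat P$ by $P$ changes the risks of $Q$ and $\tilde S$ by at most $D$ each. Rounding adds at most $1/(4m^2)$. The total increase in risk is at most $2D+1/(4m^2)$.

Under cross-entropy, each conditional mean $\hat P(Y=1\mid\tilde S=s)$ lies in $[1/(n+2),1-1/(n+2)]$. Calibration puts $Q$ in the same interval almost surely under $\hat P$. This also holds under $P$, because every grid point has positive $\hat P$-probability.

The losses of $Q$ and $\tilde S$ are thus at most $\log(n+2)$ and $\log(1/\rho)$, respectively. The second derivative of the loss on $[\rho,1-\rho]$ is at most $\rho^{-2}$. The total increase in risk is at most

$$D\log\frac{n+2}{\rho}+\frac1{8\rho^2m^2}.$$

Taking expectations with $m=\lceil n^{1/5}\rceil$ proves the proposition. □

### A.7 Proof of Proposition 6.1

Subtract $1/2$ from all scores and conditional means. Let $n=\lceil4K\rceil$. Choose $r\in(0,1/4)$ with $1/(4r)$ an integer, put $d=r/n$, and let $H\ge384n$. We will take $r$ small and then $H$ large.

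The score is supported on the grid of spacing $d$ from $-1/4$ to $r$. Its conditional mean $\mu$ and unnormalized probabilities $p$ are as follows.

| Score $x$ | $\mu(x)$ | $p(x)$ |
|---|---|---|
| $-r-id$, for $i\ge0$ | $x$ | $H^{i+1}$ |
| $-r<x<r$ | $r$ | $1$ |
| $r$ | $r$ | $H$ |

The unnormalized excess squared risk of $S$ is at most $8nr^2$.

Suppose $g$ satisfies the hypotheses and has risk no larger than that of $S$ under one of the two losses. Then

$$\sum_xp(x)\,\mathbb E_\omega\{g(x,\omega)-\mu(x)\}^2\le24nr^2. \tag{9}$$

For squared loss this is immediate. For cross-entropy, the Bernoulli divergence is at least twice the squared error by Pinsker's inequality. It is at most six times the squared error when the uncentered score lies in $[1/4,3/4]$, as $S$ does.

Let $W=(-r/2,r/2)$. By (9) and Markov's inequality, each of the events $g(-r,\omega)>-r/2$ and $g(r,\omega)<r/2$ has probability at most $96n/H\le1/4$.

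Values of $g$ at adjacent grid points differ by at most $r/4$. With probability at least $1/2$, some grid point in $(-r,r)$ is therefore mapped into $W$. It follows that

$$\sum_{x>-r}p(x)\,\mathbb E_\omega\big[\{\mu(x)-g(x,\omega)\}\mathbf 1\{g(x,\omega)\in W\}\big]\ge r/4.$$

Calibration requires the terms with $x\le-r$ to cancel this sum. Since $|\mu-g|\le1$,

$$\sum_{x\le-r}p(x)\,\mathbb P_\omega\{g(x,\omega)\in W\}\ge r/4. \tag{10}$$

Suppose $x\le-r$ is not the leftmost point and $g(x,\omega)\in W$. Then $g(x-d,\omega)\ge-3r/4$. This is an error of at least $r/4$ at a point of weight $Hp(x)$. By (9), all such terms together contribute at most $384n/H$ to (10).

At the leftmost point, a prediction in $W$ has error at least $1/8$. By (9), this term contributes at most $1536nr^2$. Hence

$$r/4\le384n/H+1536nr^2.$$

This fails when $r$ is sufficiently small and $H$ is then sufficiently large. □
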